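# Quasi-Polynomial Sparse Inversion of Low-Frequency Data from Transmitting Layered Media and Applications in One-Dimensional Seismic Wavefield Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse recovery of a one-dimensional layered medium from low-frequency Helmholtz solutions, with all multiple reflections retained. The medium has $M$ cells of equal travel time and velocities in a fixed range. The data are values of its reflection coefficient at $N$ Chebyshev frequencies of a band, and have modulus at most $1-\tau$. We minimize a local regularizer, such as the number of interfaces or the Moreau envelope of the $\ell_0$ norm of framelet coefficients, subject to a misfit of at most $\varepsilon$. We assume that $N$ exceeds a constant multiple of the time-bandwidth product plus $\log(1/\varepsilon)$. We prove that $\exp(C\log^3(MN/(\tau\varepsilon)))$ operations produce a medium whose regularizer is at most the global minimum (plus $\varepsilon$ for a fixed envelope) and whose misfit is at most $(MN/\tau)^C\varepsilon$. No separation of interfaces, weak scattering or starting model is assumed. The proof rests on a band-limited form of the Marchenko equations. If, in addition, every window of a sufficiently large multiple of $\log(M/\tau)$ wavelengths contains a bounded number of interfaces, then the medium and its broadband seismogram are recovered with error at most $(MN/\tau)^C\varepsilon$. Layers may be one cell thick.

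## 1. Introduction

This paper asks whether the broadband seismogram of a layered medium can provably be computed from low-frequency solutions of the Helmholtz equation by sparse regularization. Wu and Xu [1] proposed this approach in order to avoid large wave numbers. They penalize framelet coefficients of the seismogram by the Moreau envelope of the $\ell_0$ norm, prove that a fixed-point iteration converges to a local minimizer, and report good results for a three-layer medium. Their analysis leaves open whether a global minimizer can be found and whether it has the correct high frequencies.

Multiple reflections make both questions difficult. Two interfaces already produce infinitely many arrivals. The sparse object is therefore the medium, and the data depend on it nonlinearly.

When multiples are neglected, the problem is linear spike deconvolution [2]. Stability is then known for supports of bounded local density [3], for separated supports [4] and for clustered supports [5, 6]. Without separation, the algorithm of [7] that returns exactly $n$ terms takes time $\widetilde O(n)^{O(n)}$.

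When multiples are retained, layer stripping solves the problem from full-band data [8, 9, 10]. For band-limited data, the paper [11] proves uniqueness for piecewise constant wave speeds, but its exact algorithm needs a band wide enough to resolve the layers. Stability estimates for smooth one-dimensional media appear in [12, 13]. The Lipschitz estimates of [14] for piecewise constant media in higher dimensions assume a known partition, and their constants grow exponentially with the number of pieces. The errors that unresolved layers cause in band-limited Marchenko methods are studied in [15]. We know of no earlier guarantee of global optimality for the nonlinear band-limited problem that avoids a search through exponentially many supports.

Our main result is such a guarantee. We work at normal incidence, with $M$ cells of equal travel time and velocities in a fixed range. The data are $N$ suitably placed low-frequency samples of modulus at most $1-\tau$, with $N$ as in (2.4) below. For any regularizer that can be evaluated cell by cell with polynomially many memory states, we reach its global minimum over the media that fit the data in quasi-polynomial time. The price is that the misfit tolerance grows by a polynomial factor (Theorem 5.2 and Corollary 5.3).

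The obstacle is that the wavefield at a given depth depends on all the layers above it, so dynamic programming seems to require exponentially many states. We show that, once the data are fixed, this wavefield is determined on the band by three functions that are analytic across the band. Such functions can be described with polylogarithmically many bits. This holds even if the medium is almost opaque outside the band.

Our second result concerns the seismogram. For media that transmit the band and have a bounded number of interfaces in each window of logarithmically many wavelengths, we prove Lipschitz stability with a polynomial constant (Theorem 6.3). This is a nonlinear counterpart of Donoho's theorem [3], and it allows many thin layers of strong contrast. Together, the two results recover the broadband seismogram of such media (Theorem 6.4).

Several ingredients are classical. The layer algebra is that of the nonlinear Fourier transform [8, 16]. Conjugation by a scalar Cauchy integral and removal of a jump are standard in Riemann–Hilbert analysis [17]. Our nets of analytic functions follow [18], and dynamic programming over nets of boundary states was used for spin chains in [19].

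The paper has seven sections. Section 2 states the model, and Section 3 derives the band-limited Marchenko equations. Section 4 turns them into an algorithm, which is analyzed in Section 5. Section 6 treats the recovery of seismograms, and Section 7 concludes.

## 2. A Sparse Regularization Model with Multiple Reflections

In this section we describe the medium, the data and the model, and we collect the identities used later.

Consider the equation $-\hat p''-(2\pi f/v)^2\hat p=\hat g$ in the depth variable. The source and the receiver are at depth zero, in a half-space of velocity $v_0$. For $t=1,\dots,M$, where $M\ge2$, the velocity changes from $v_{t-1}$ to $v_t$ at the depth whose two-way travel time is $t\lambda$. Put
$$u_t:=\tfrac12\log(v_t/v_0),\qquad y_t:=u_t-u_{t-1}.$$
Fix $U\ge1$. A *medium* is a vector $\mathbf u\in[-U,U]^M$, and $t$ is an *interface* if $y_t\ne0$. With $F^*(z):=F(1/z)$, define
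$$H_t:=\begin{pmatrix}\cosh y_t&z^t\sinh y_t\\ z^{-t}\sinh y_t&\cosh y_t\end{pmatrix},\qquad T_t:=H_1\cdots H_t=\begin{pmatrix}A_t^*&B_t\\ B_t^*&A_t\end{pmatrix},$$
and
$$R(z):=\frac{B_M(z)}{A_M(z)}=\sum_{k\ge1}s_kz^k. \tag{2.1}$$
For $z=e^{-2\pi if\lambda}$, the Helmholtz solution at the receiver is $1+R(z)$ times the solution for the homogeneous medium [8]. The sequence $\mathbf s=(s_k)$ is the seismogram, including all multiples.

Let $\Omega:=2\pi\lambda f_{max}$, and assume $1/M\le\Omega\le\pi$. We write $z=e^{i\Omega\omega}$ and regard functions of $z$ as functions of $\omega$. The band $|f|\le f_{max}$ becomes $I:=[-1,1]$, and the upper half-plane corresponds to $|z|<1$. The data are numbers $r_1,\dots,r_N$ attached to the nodes $\omega_k:=\cos\frac{(2k-1)\pi}{2N}$. The misfit of a medium is
$$E(\mathbf u):=\max_k|R(\omega_k)-r_k|.$$
For a regularizer $\Gamma$ and $0<\varepsilon\le1$, our model is
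$$\min\{\Gamma(\mathbf u):E(\mathbf u)\le\varepsilon\}. \tag{2.2}$$
A medium with $E(\mathbf u)\le\varepsilon$ is called *feasible*. The principal regularizers are
$$\Gamma(\mathbf u)=\|\mathbf y\|_0\qquad\text{and}\qquad \Gamma(\mathbf u)=\mathrm{env}_{\beta\|\cdot\|_0}(\mathbf{Wu})=\sum_j\min\Big\{\frac{(\mathbf{Wu})_j^2}{2\beta},1\Big\}, \tag{2.3}$$
where $\mathbf W$ is a tight framelet matrix built from a fixed finite set of finite filters. The second is the regularizer of [1], applied here to the medium.

Let $\mathcal A\subset[-U,U]$ be finite. We call $\Gamma$ *sequential on $\mathcal A^M$ with memory $Q$* if
$$\Gamma(\mathbf u)=\sum_{t=1}^M\varphi_t(x_{t-1},u_t),\qquad x_t=\psi_t(x_{t-1},u_t),$$
where $x_0$ is fixed, each $x_t$ ranges over at most $Q$ states, and $\varphi_t$ takes values in $[0,\infty]$. Both regularizers in (2.3) are sequential with $Q=|\mathcal A|^{O(1)}$, since it suffices to remember the first few and the latest few values of $\mathbf u$.

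Our hypotheses on the data are that, for some $0<\tau\le1$,
$$\max_k|r_k|\le1-\tau,\qquad N\ge C_0\big(\Omega M+\log(1/\varepsilon)\big). \tag{2.4}$$
The first condition excludes total reflection in the band and can be checked on the data. The constant $C_0$ depends only on $U$ and is fixed in Section 3.

Put $\Theta:=MN/\tau$. We write $X\lesssim Y$ if $X\le\Theta^CY$ for a constant $C$ depending only on $U$. In statements that do not involve the data, the estimates hold with $\Theta=M/\tau$. An *operation* is a real arithmetic operation, a comparison, or an evaluation of an elementary function, of $\varphi_t$ or of $\psi_t$.

The next two lemmas hold for every real vector $\mathbf y$. Let
$$\mu_y(w):=\frac{w\cosh y+\sinh y}{w\sinh y+\cosh y}.$$
These maps form a one-parameter group of automorphisms of the unit disk. Define
$$\sigma_0:=0,\quad \sigma_t:=\mu_{y_t}(z\sigma_{t-1}),\qquad \rho_M:=0,\quad \rho_{t-1}:=z\mu_{y_t}(\rho_t). \tag{2.5}$$
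The functions $\sigma_t$ and $\rho_t$ describe reflection from the parts of the medium above and below cell $t$. They are analytic, with modulus less than one, on $|z|\le1$.

**Lemma 2.1.** *We have $\sigma_t=z^tB_t^*/A_t$ and $R=\rho_0$. On $|z|\le1$, the polynomial $A_t$ has an analytic logarithm that is real at $0$, and $|\log A_t-\log A_{t-1}|\le|y_t|$. On $|z|=1$ we have $|A_t|^2-|B_t|^2=1$ and*
$$\overline{A_t}-\overline{B_t}R=\frac1{A_t(1+\sigma_t\rho_t)},\qquad A_tR-B_t=\frac{z^t\rho_t}{A_t(1+\sigma_t\rho_t)}. \tag{2.6}$$

*Proof.* The second row of $T_t=T_{t-1}H_t$ gives, by induction, the formula for $\sigma_t$ and
$$A_t=A_{t-1}(\cosh y_t+z\sigma_{t-1}\sinh y_t). \tag{2.7}$$
For $|w|\le1$, the number $\cosh y+w\sinh y$ has positive real part. The $y$-derivative of its logarithm is $\mu_y(w)$, which has modulus at most one. This proves the statements on $\log A_t$.

As a Möbius map, $H_t$ sends $z^t\rho_t$ to $z^{t-1}\rho_{t-1}$. Hence
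$$\rho_0=\frac{A_t^*w+B_t}{B_t^*w+A_t},\qquad w=z^t\rho_t. \tag{2.8}$$
Taking $t=M$ gives $\rho_0=R$. The denominator in (2.8) equals $A_t(1+\sigma_t\rho_t)$. The remaining identities follow from $\det T_t=1$. ∎

**Lemma 2.2.** *For every $t$,*
$$\frac1{2\pi}\int_{|z|=1}|A_t|^2(1-|R|^2)\,|dz|\le1.$$
*Moreover, the seismograms of $\mathbf y$ and $\mathbf y'$ satisfy $\|\mathbf s-\mathbf s'\|_\infty\le2\|\mathbf y-\mathbf y'\|_1$.*

*Proof.* Since $\rho_t(0)=0$, the function
$$V:=\operatorname{Re}\frac{1-\sigma_t\rho_t}{1+\sigma_t\rho_t}=\frac{1-|\sigma_t\rho_t|^2}{|1+\sigma_t\rho_t|^2}$$
has mean one on the unit circle. Subtracting the squared moduli in (2.6) gives
$$|A_t|^2(1-|R|^2)=\frac{1-|\rho_t|^2}{|1+\sigma_t\rho_t|^2}\le V.$$
Increasing $y_t$ by $\delta$ amounts to replacing $\rho_t$ by $\mu_\delta(\rho_t)$ in (2.8). As $|A_t|^{-2}=1-|\sigma_t|^2$ on the circle,
$$\Big|\frac{\partial R}{\partial y_t}\Big|=\frac{|1-\rho_t^2|}{|A_t|^2|1+\sigma_t\rho_t|^2}\le2V.$$
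Thus $|\partial s_k/\partial y_t|\le2$ for all $k$ and $t$. ∎

## 3. Band-Limited Marchenko Equations

In this section we show that the values of $R$ on the band determine $T_t$ on the band, up to three analytic functions.

We begin with polynomial approximation. Norms without an indicated domain are taken over $I$. A polynomial $F$ of degree at most $d$ satisfies
$$\|F\|_\infty\le(d+1)\|F\|_2,\qquad \|F'\|_\infty\le d^2\|F\|_\infty, \tag{3.1}$$
by its Legendre expansion and by Markov's inequality. If its degree is at most $N/2$, then [20]
$$\|F\|_\infty\le2\max_k|F(\omega_k)|. \tag{3.2}$$

**Lemma 3.1.** *Let $F$ be an entry of $T_t$ for a medium, or let $F=B_MA_M'-B_M'A_M$, where primes refer to a second medium. If $0<\delta\le1$ and $d\ge C(\Omega M+\log(1/\delta))$ with $C=C(U)$, then $F$ is within $\delta$ on $I$ of a polynomial in $\omega$ of degree at most $d$.*

*Proof.* Let $Z:=\operatorname{diag}(e^{i\Omega\omega/2},e^{-i\Omega\omega/2})$ and $J(y):=\begin{pmatrix}\cosh y&\sinh y\\ \sinh y&\cosh y\end{pmatrix}$. Then $H_t=Z^tJ(y_t)Z^{-t}$, so
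$$T_t=\Big(\prod_{j=0}^{t-1}J(u_j)ZJ(-u_j)\Big)J(u_t)Z^{-t}.$$
Each factor of the product is the exponential of a matrix of norm at most $e^{2U}\Omega|\omega|/2$. Therefore $\|T_t(\omega)\|\le e^U\exp(e^{2U}\Omega M|\omega|)$ for all complex $\omega$. By Cauchy's estimates on $|\omega|=2$, the Taylor polynomial has the required accuracy. ∎

From now on $d:=\lfloor N/4\rfloor$, and $C_0$ is so large that Lemma 3.1 applies with this $d$ and $\delta=\varepsilon$. By (3.2), the functions $F$ of that lemma satisfy
$$\|F\|_\infty\le2\max_k|F(\omega_k)|+3\varepsilon. \tag{3.3}$$

We call a medium *$\tau$-transmitting* if $|R|\le1-\tau$ on $I$. This property follows from the data.

**Lemma 3.2.** *Under (2.4), every medium with $E(\mathbf u)\le\tau/2$ is $(\tau/72)$-transmitting.*

*Proof.* At the nodes, $|A_M|^2=(1-|R|^2)^{-1}\le2/\tau$. By (3.3), $\|A_M\|_\infty\le6/\sqrt\tau$. Hence $1-|R|^2\ge\tau/36$ on $I$. ∎

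Transmission also controls the fields inside the medium. Let $D$ be the open unit disk of the $\omega$-plane, and let $D_+$ be the closure of its upper half.

**Lemma 3.3.** *For a $\tau$-transmitting medium and every $t$, we have $\|T_t\|\lesssim1$ on $I$. On $D_+$, we have $1-|\sigma_t|\gtrsim1$ and $1-|\rho_t|\gtrsim1$.*

*Proof.* Lemma 2.2 gives $\|A_t\|_2^2\le2\pi/(\Omega\tau)$. Lemma 3.1 with $\delta=1$ and degree $O(M)$, together with (3.1), gives $\|A_t\|_\infty\lesssim1$. Since $|B_t|\le|A_t|$ on $I$, the first claim follows.

The function $z^t\rho_t$ is the ratio of the entries in the second column of $T_t^{-1}T_M$. On $I$ we therefore have
$$1-|\sigma_t|^2=|A_t|^{-2}\gtrsim1,\qquad 1-|\rho_t|^2=|(T_t^{-1}T_M)_{22}|^{-2}\gtrsim1.$$In the upper half-plane, $|\sigma_t|^2$ and $|\rho_t|^2$ are subharmonic and bounded by one. From any interior point of $D_+$, the interval $I$ subtends at least a right angle, so its harmonic measure is at least $1/2$. Comparison with the Poisson integrals proves the second claim. ∎

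For $F\in L^2(I)$, let
$$\mathcal CF(\omega):=\frac1{2\pi i}\int_I\frac{F(\xi)}{\xi-\omega}\,d\xi,$$
and let $(\mathcal CF)_\pm$ be its boundary values on $I$ from above and from below. We use three standard facts.

- The $L^2$ norm of $\mathcal CF$ on any horizontal line off the real axis is at most $\|F\|_2$.
- If $F$ is smooth in $(-1,1)$, then $\mathcal CF$ extends continuously to $(-1,1)$ from each side, and $(\mathcal CF)_+-(\mathcal CF)_-=F$.
- The operator $\mathcal PF:=-(\mathcal CF)_-$ is a restriction of the Riesz projection. It has norm at most one on $L^2(I)$ and is bounded on $L^4(I)$.

**Theorem 3.4.** *Let the medium be $\tau$-transmitting, and let $1\le t\le M$. There are functions $h,g_1,g_2$, analytic in $D$, with the following properties.*

*(i) Their norms in $L^2(D)$ are $\lesssim1$. Also, $\|g_1\|_4+\|g_2\|_4\lesssim1$, and $h$ is purely imaginary on $(-1,1)$.*

*(ii) On $(-1,1)$, the functions*
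$$p:=e^{-h}A_t,\qquad q:=e^{-h}z^t\overline{B_t},\qquad S:=e^{2h}z^{-t}R$$
*satisfy*
$$\bar p=g_1+\mathcal P(Sq),\qquad \bar q=g_2+\mathcal P(Sp). \tag{3.4}$$

*Proof.* We drop the index $t$. In the upper half-plane, define
$$p:=\exp\big(2\,\mathcal C(\log|A|)\big),\qquad q:=p\sigma,\qquad h:=\log A-2\,\mathcal C(\log|A|).$$
Then $\log|p|$ is the Poisson integral of the function that equals $\log|A|$ on $I$ and vanishes elsewhere. By Lemma 3.3, $1\le|p|\lesssim1$ and $|q|\lesssim1$.

The real part of $h$ vanishes on $(-1,1)$, so $h$ extends analytically to $D$ by reflection. Lemma 2.1 gives $|\log A|\le2UM$ in the upper half-plane. Hence $\|h\|_{L^2(D)}\lesssim1$. The boundary values of $p$ and $q$ are those stated in (ii). In particular, $Sp$ and $Sq$ are bounded and smooth in $(-1,1)$.

On this interval, (2.6) becomes
$$\bar p-Sq=m_1:=\frac1{p(1+\sigma\rho)},\qquad \bar q-Sp=m_2:=-\frac{\rho}{p(1+\sigma\rho)}. \tag{3.5}$$
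The functions $m_1$ and $m_2$ are analytic in the upper half of $D$, and Lemma 3.3 gives $|m_1|+|m_2|\lesssim1$ there. Define
$$g_1(\omega):=\mathcal C(Sq)(\omega)+\begin{cases}m_1(\omega),&\operatorname{Im}\omega>0,\\ \overline{p(\bar\omega)},&\operatorname{Im}\omega<0.\end{cases}$$
Its jump across $(-1,1)$ is $Sq+m_1-\bar p=0$. By Morera's theorem, $g_1$ is analytic in $D$, and the preceding bounds give $\|g_1\|_{L^2(D)}\lesssim1$.

The boundary value of $g_1$ from below is $\bar p-\mathcal P(Sq)$. This proves the first equation in (3.4) and the $L^4$ bound. The function $g_2$ is obtained in the same way from $Sp$, $m_2$ and $q$. ∎

The phase $h$ accounts for the delay accumulated in unresolved layers. The factor $e^h$ can be exponentially large off the real axis. Extracting it keeps $g_1$ and $g_2$ polynomially bounded without any hypothesis outside the band.

## 4. A Fixed-Point Formulation and a List Algorithm

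In this section we use (3.4) to compute a short list of candidates for each $T_t$, and then search for a medium by linking these lists. We assume (2.4) and
$$\varepsilon=2^{-m}\le\Theta^{-C_1}, \tag{4.1}$$
where $m$ is an integer and $C_1=C_1(U)$ is sufficiently large. Restriction (4.1) is removed in Section 5.

Divide $I$ into intervals of length $\varepsilon^{11}$. A *step function* is a function that is constant on each of them. We write $\Pi$ for the orthogonal projection of $L^2(I)$ onto the step functions. Our first task is to extend the data from the nodes to the band.

**Lemma 4.1.** *In $\varepsilon^{-O(1)}$ operations one can compute a step function $\widetilde R$ such that $|\widetilde R|\le1-\tau/72$ and $\|\widetilde R-R\|_\infty\lesssim\varepsilon$ for every feasible medium.*

*Proof.* Let $\xi$ be the midpoint of one of the intervals. Among polynomials $F,G$ of degree at most $d$ with $G(\xi)=1$, minimize
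$$\sum_k|F(\omega_k)-r_kG(\omega_k)|^2+\varepsilon^2\sum_k|G(\omega_k)|^2.$$
This is a linear least-squares problem. On the interval, let $\widetilde R$ be the projection of $F(\xi)$ onto the disk of radius $1-\tau/72$.

Take a feasible medium, and let $\hat A,\hat B$ be the polynomials that approximate $A_M,B_M$ within $\varepsilon$. By Lemma 3.2, $1/2\le|\hat A|\lesssim1$ on $I$, and $|\hat B-r_k\hat A|\lesssim\varepsilon$ at $\omega_k$. The admissible pair $(\hat B,\hat A)/\hat A(\xi)$ shows that the minimum is $\lesssim\varepsilon^2$.

Hence the minimizer satisfies $|F-r_kG|\lesssim\varepsilon$ and $|G|\lesssim1$ at the nodes. It follows that $|F\hat A-G\hat B|\lesssim\varepsilon$ at the nodes, and by (3.2) also at $\xi$. Thus $|F(\xi)-\hat B(\xi)/\hat A(\xi)|\lesssim\varepsilon$.

Finally, $|\hat B/\hat A-R|\lesssim\varepsilon$ on $I$, and $\hat B/\hat A$ has Lipschitz constant $\lesssim1$ by (3.1). The projection onto the disk does not increase the distance to $R$. ∎

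We next enumerate the analytic unknowns. Let $I':=[-1+\varepsilon^4,1-\varepsilon^4]$.

**Lemma 4.2.** *In $\exp(O(m^3))$ operations one can list a set $\mathcal N$ of step functions, all vanishing outside $I'$, with the following property. Every analytic $F$ with $\|F\|_{L^2(D)}\le1/\varepsilon$ is within $\varepsilon$ on $I'$ of a member of $\mathcal N$.*

*Proof.* The mean value property gives $|F(\omega)|\le1/(\varepsilon(1-|\omega|))$. Cover $I'$ by the $8m$ intervals $\pm[1-2^{-j},1-2^{-j-1}]$ with $0\le j<4m$. Consider one of them, with center $c$ and half-length $a\ge\varepsilon^4/2$. The disk $|\omega-c|\le2a$ is at distance $a$ from the unit circle. Hence
$$F(\omega)=\sum_{n\ge0}F_n\Big(\frac{\omega-c}{2a}\Big)^n,\qquad |F_n|\le2\varepsilon^{-5},$$
and $|F'|\le4\varepsilon^{-9}$ on the interval.

Keep $O(m)$ terms, and round their coefficients to $\frac\varepsilon8(\mathbb Z+i\mathbb Z)$. This changes $F$ by at most $\varepsilon/2$ on the interval. Passing to midpoint values adds an error of at most $4\varepsilon^2\le\varepsilon/2$. In total there are $O(m^2)$ coefficients, each with $2^{O(m)}$ possible values. ∎

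Fix $t$, and let $\zeta$ be the step function of the midpoint values of $z^t$. For each $(\tilde h,\tilde g_1,\tilde g_2)\in\mathcal N^3$, put
$$\chi:=\exp(i\operatorname{Im}\tilde h),\qquad \widetilde S:=\chi^2\bar\zeta\,\widetilde R,$$
and solve for step functions $\tilde p,\tilde q$ the fixed-point equations
$$\overline{\tilde p}=\tilde g_1+\Pi\mathcal P(\widetilde S\tilde q),\qquad \overline{\tilde q}=\tilde g_2+\Pi\mathcal P(\widetilde S\tilde p). \tag{4.2}$$
Since $|\widetilde S|\le1-\tau/72$, these equations define a contraction and have a unique solution. They form a real linear system of size $\varepsilon^{-O(1)}$. The matrix entries of $\Pi\mathcal P\Pi$ are elementary integrals.

Let $\widetilde A$ and $\widetilde B$ be the orthogonal projections of $\chi\tilde p$ and $\zeta\,\overline{\chi\tilde q}$ onto the polynomials of degree at most $d$. Let $\mathcal L_t$ be the list of all the resulting matrix functions
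$$X=\begin{pmatrix}\overline{\widetilde A}&\widetilde B\\ \overline{\widetilde B}&\widetilde A\end{pmatrix},$$
and let $\mathcal L_0:=\{\mathrm{Id}\}$. These lists depend only on the data.

**Theorem 4.3.** *Under (2.4) and (4.1), the lists can be computed in $\exp(O(m^3))$ operations. For every feasible medium and every $t$, some $X\in\mathcal L_t$ satisfies $\|X-T_t\|\lesssim\varepsilon$ on $I$.*

*Proof.* The operation count follows from Lemmas 4.1 and 4.2. The case $t=0$ is trivial, so let $t\ge1$.

By Lemma 3.2, Theorem 3.4 applies to a feasible medium. By (4.1), its functions $h,g_1,g_2$ have $L^2(D)$ norms at most $1/\varepsilon$. Choose $\tilde h,\tilde g_1,\tilde g_2$ for them by Lemma 4.2.

On $I'$ we have $|\chi-e^h|\le\varepsilon$ and $|\widetilde S-S|\lesssim\varepsilon$. By Lemma 3.1 and (3.1), each of $A_t$, $B_t$ and $z^t$ differs from a step function by $\lesssim\varepsilon$. The same therefore holds for $p$ and $q$ on $I'$. The set $I\setminus I'$ has measure $2\varepsilon^4$, and $|p|+|q|\lesssim1$ there. Consequently,
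$$\|p-\Pi p\|_2+\|q-\Pi q\|_2+\|(S-\widetilde S)p\|_2+\|(S-\widetilde S)q\|_2\lesssim\varepsilon.$$
Hölder's inequality also gives
$$\|g_j-\tilde g_j\|_2\le\sqrt2\,\varepsilon+(2\varepsilon^4)^{1/4}\|g_j\|_4\lesssim\varepsilon.$$

Subtracting the first equation of (4.2) from that of (3.4), we obtain
$$\overline{p-\tilde p}=(\bar p-\Pi\bar p)+\Pi(g_1-\tilde g_1)+\Pi\mathcal P\big((S-\widetilde S)q\big)+\Pi\mathcal P\big(\widetilde S(q-\tilde q)\big).$$
Thus
$$\|p-\tilde p\|_2\le\Theta^C\varepsilon+(1-\tau/72)\|q-\tilde q\|_2.$$
The same inequality holds with $p$ and $q$ exchanged. Adding the two gives $\|p-\tilde p\|_2+\|q-\tilde q\|_2\lesssim\varepsilon$, and hence $\|\chi\tilde p-A_t\|_2\lesssim\varepsilon$.

Let $\hat A$ be a polynomial of degree at most $d$ within $\varepsilon$ of $A_t$. Then
$$\|\widetilde A-\hat A\|_2\le\|\chi\tilde p-\hat A\|_2\lesssim\varepsilon.$$
By (3.1), $\|\widetilde A-A_t\|_\infty\lesssim\varepsilon$. The argument for $B_t=z^t\overline{e^hq}$ is the same. ∎

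By Lemma 3.3 and Theorem 4.3, we can fix $K=\Theta^C$ and $\eta=\Theta^C\varepsilon$ so that every feasible medium has candidates $X_t\in\mathcal L_t$ with
$$\|T_t\|\le K,\qquad \|X_t\|\le K,\qquad \|X_t-T_t\|\le\eta\quad\text{on }I. \tag{4.3}$$
The exponent $C$ does not change when $C_1$ is increased.

**Algorithm 1.** The inputs are the data, a finite set $\mathcal A\subset[-U,U]$ and a sequential regularizer $\Gamma$.

1. Compute the lists $\mathcal L_t$, and discard every $X$ with $\max_k\|X(\omega_k)\|>K$.
2. Form a layered graph. Its initial vertex is $(0,x_0,\mathrm{Id})$. Its vertices at level $t\ge1$ are the triples $(c,x,X)$, where $c\in\mathcal A$, $x$ is a memory state, and $X\in\mathcal L_t$.
3. Join $(c,x,X)$ at level $t-1$ to $(c',x',X')$ at level $t$ if $x'=\psi_t(x,c')$ and
$$\max_k\|(X'-XH_t)(\omega_k)\|\le(1+e^{2U})\eta,$$
where $H_t$ is formed with $y_t=c'-c$. Give this edge the weight $\varphi_t(x,c')$.
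4. Call a vertex at level $M$ terminal if $\max_k|X_{12}(\omega_k)-r_kX_{22}(\omega_k)|\le2\eta+K\varepsilon$.
5. Find a path of least weight from the initial vertex to a terminal vertex. Return its labels $\hat{\mathbf u}:=(c_1,\dots,c_M)$.

## 5. Global Optimality Analysis

In this section we prove the guarantee for Algorithm 1. The candidates along a path need not come from a single medium. We therefore first show that the errors at the edges accumulate only additively.

**Lemma 5.1.** *Fix a medium and a point of $I$. Suppose that matrices $X_0=\mathrm{Id},X_1,\dots,X_M$ satisfy $\|X_t\|\le K$ and $\|X_t-X_{t-1}H_t\|\le\delta$, where $4Me^{2U}K\delta\le1$. Then*
$$\|X_M-T_M\|\le4Me^{2U}K^2\delta.$$

*Proof.* Let $Y_t:=X_tT_t^{-1}-\mathrm{Id}$. Then $Y_0=0$ and
$$Y_t-Y_{t-1}=(X_t-X_{t-1}H_t)T_t^{-1}.$$
Suppose that $\|T_j\|\le2K$ for all $j<t$. Since $\det T_j=1$ and $\|H_j\|\le e^{2U}$, we have $\|T_j^{-1}\|=\|T_j\|\le2Ke^{2U}$ for all $j\le t$. Hence
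$$\|Y_t\|\le2Me^{2U}K\delta\le\tfrac12.$$
Therefore $T_t=(\mathrm{Id}+Y_t)^{-1}X_t$ has norm at most $2K$, which completes the induction. The conclusion follows from $X_M-T_M=Y_MT_M$. ∎

We can now prove the main theorem.

**Theorem 5.2.** *Assume (2.4). Let $\mathcal A\subset[-U,U]$ be finite, and let $\Gamma$ be sequential on $\mathcal A^M$ with memory $Q$. Suppose that $\mathcal A^M$ contains a feasible medium on which $\Gamma$ is finite. Then one can compute $\hat{\mathbf u}\in\mathcal A^M$ with*
$$\Gamma(\hat{\mathbf u})\le\min\{\Gamma(\mathbf u):\mathbf u\in\mathcal A^M,\ E(\mathbf u)\le\varepsilon\},\qquad E(\hat{\mathbf u})\le(MN/\tau)^C\varepsilon,$$
*using at most $Q|\mathcal A|^2\exp\big(C\log^3(MN/(\tau\varepsilon))\big)$ operations. The constant $C$ depends only on $U$.*

*Proof.* Increasing $\varepsilon$ by a factor of less than two, we may assume that it is a power of two.

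If $\varepsilon>\Theta^{-C_1}$, every medium has misfit at most $2\lesssim\varepsilon$. In this case we return an unconstrained minimizer of $\Gamma$, found by a shortest path through the memory states.

Otherwise we run Algorithm 1. Let $\mathbf u\in\mathcal A^M$ be feasible, and choose $X_t$ as in (4.3). These candidates survive Step 1. They pass the test of Step 3 because $T_t=T_{t-1}H_t$. The last one passes the test of Step 4 because $|B_M-r_kA_M|\le K\varepsilon$ at $\omega_k$. Thus the graph contains a path of weight $\Gamma(\mathbf u)$ to a terminal vertex, and $\Gamma(\hat{\mathbf u})\le\Gamma(\mathbf u)$.

Next apply Lemma 5.1 to $\hat{\mathbf u}$ and the returned path, at each node, with $\delta=(1+e^{2U})\eta$. Its smallness condition holds when $C_1$ is large. The lemma and Step 4 show that the entries of $T_M$ for $\hat{\mathbf u}$ satisfy $|B_M-r_kA_M|\lesssim\varepsilon$ at $\omega_k$. Since $|A_M|\ge1$, we get $E(\hat{\mathbf u})\lesssim\varepsilon$.

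There are at most $MQ|\mathcal A|^2\max_t|\mathcal L_t|^2$ edges to test, and each test takes $O(N)$ operations. This gives the operation count. ∎

The restriction to a finite set of velocities is removed by rounding.

**Corollary 5.3.** *Assume (2.4) and $\varepsilon\le\tau/2$. Let $\Gamma$ be either regularizer in (2.3), and suppose that (2.2), posed on $[-U,U]^M$, is feasible with minimum $\Gamma^\star$. Then one can compute a medium $\hat{\mathbf u}$ with $E(\hat{\mathbf u})\le(MN/\tau)^C\varepsilon$ and*
$$\Gamma(\hat{\mathbf u})\le\Gamma^\star\quad\text{for }\|\mathbf y\|_0,\qquad \Gamma(\hat{\mathbf u})\le\Gamma^\star+\varepsilon\quad\text{for the envelope}.$$
*This takes $\exp\big(C\log^3(MN/(\tau\varepsilon\beta_0))\big)$ operations, where $\beta_0=1$ in the first case and $\beta_0=\min\{1,\beta\}$ in the second. The constant $C$ depends only on $U$ and the filters.*

*Proof.* Let $\delta:=\varepsilon\beta_0\Theta^{-C'}$ with $C'$ large, and let $\mathcal A:=\delta\mathbb Z\cap[-U,U]$. Round a minimizer $\mathbf u$ toward zero to obtain $\mathbf u'\in\mathcal A^M$.

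Rounding creates no new interface. Each summand of the envelope has Lipschitz constant $\sqrt{2/\beta}$, while $\mathbf W$ has norm one and $O(M)$ rows. Hence the envelope changes by $O(M\delta/\sqrt\beta)$, which is at most $\varepsilon$.

By Lemmas 3.2 and 3.3, the matrices $T_t$ of $\mathbf u$ have norm $\lesssim1$ on $I$. Use them as the $X_t$ in Lemma 5.1 for the medium $\mathbf u'$. This gives $\|R-R'\|_\infty\lesssim\delta$, so $E(\mathbf u')\le2\varepsilon$. Now apply Theorem 5.2 with tolerance $2\varepsilon$. ∎

## 6. Applications in Seismic Wavefield Modeling in the Frequency Domain

In this section we ask when a medium that fits the low frequencies also has the correct high frequencies.

One answer follows at once from Theorem 5.2. Take any prior class in $\mathcal A^M$ defined by a sequential constraint, and suppose that the true medium is feasible and belongs to it. Then both $\hat{\mathbf u}$ and the true medium lie in the class and fit the data within $\Theta^C\varepsilon$. If any method, of any complexity, recovers all seismograms of the class within $\delta$ at this noise level, the seismogram of $\hat{\mathbf u}$ is therefore within $2\delta$ of the true one.

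We now give an explicit answer. Call a medium *$(\ell,L)$-regular* if it has at most $\ell$ interfaces among any $4\ell L+1$ consecutive integers. Adjacent interfaces are allowed. Primes refer to a second medium, and
$$\Delta_t:=\sum_{j\le t}|y_j-y_j'|,\qquad \Delta:=\Delta_M.$$
For $t>M$ we put $y_t:=0$, so that $T_t=T_M$, $\sigma_t=z^{t-M}\sigma_M$ and $\rho_t=0$. Identities (2.6) and Lemma 3.3 remain valid for these $t$.

**Lemma 6.1.** *Two $\tau$-transmitting media satisfy, on $D_+$,*
$$|\sigma_t-\sigma_t'|+|\log A_t-\log A_t'|\lesssim\Delta_t,\qquad |\rho_t-\rho_t'|\lesssim\Delta.$$

*Proof.* Use the hyperbolic metric $|dw|/(1-|w|^2)$, which dominates the Euclidean one. The maps $\mu_y$ are isometries, and multiplication by $z$ is nonexpansive for $|z|\le1$. The curve $y\mapsto\mu_y(w)$ has constant speed $|1-w^2|/(1-|w|^2)$. Thus (2.5) gives
$$\operatorname{dist}(\sigma_t,\sigma_t')\le\operatorname{dist}(\sigma_{t-1},\sigma_{t-1}')+\frac{2|y_t-y_t'|}{1-|\sigma_t'|^2},$$
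$$\operatorname{dist}(\rho_{t-1},\rho_{t-1}')\le\operatorname{dist}(\rho_t,\rho_t')+\frac{2|y_t-y_t'|}{1-|\rho_t'|^2}.$$
Summing and using Lemma 3.3 proves the bounds on $\sigma$ and $\rho$. The bound on $\log A$ follows from (2.7), because $\log(\cosh y+w\sinh y)$ is Lipschitz for $|y|\le2U$ and $|w|\le1$. ∎

The next lemma says that a delayed signal and an advanced signal can agree on the band only if both are small in its interior. Let $I_0:=[-1/2,1/2]$.

**Lemma 6.2.** *Let $f_1,f_2$ be analytic near $D_+$, with $|f_j(\omega)|\le b\,e^{-\nu\operatorname{Im}\omega}$ on $D_+$ for some $\nu>0$. Then*
$$\|f_1\|_{L^2(I_0)}\le\|f_1-\overline{f_2}\|_2+2b\,e^{-\nu/8}.$$

*Proof.* Let $\kappa(\omega):=e^{-\nu\omega^2/2}/(2\pi i\omega)$. Take $w=x+ia$, with $x\in I_0$ and $a>0$ small. Apply Cauchy's formula to $f_1(\omega)\kappa(\omega-w)$ on the upper half-disk, and Cauchy's theorem to $\overline{f_2(\bar\omega)}\kappa(\omega-w)$ on the lower one. Adding the results gives
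$$f_1(w)=\int_IF(\omega)\kappa(\omega-w)\,d\omega+\text{(integrals over the two semicircles)},\qquad F:=f_1-\overline{f_2}.$$

On the unit circle, $|\omega-x|\ge1/2$ and $\operatorname{Re}\big((\omega-x)^2\big)\ge1/4-2|\operatorname{Im}\omega|$. In the limit $a\to0$, the semicircles therefore contribute at most $2b\,e^{-\nu/8}$.

Let $\xi$ be a centered Gaussian variable of variance $\nu$. The integral over $I$ is the expectation of $e^{-i\xi w}\,\mathcal C(e^{i\xi\,\cdot}F)(w)$. Its $L^2$ norm in $x$ is thus at most $e^{\nu a^2/2}\|F\|_2$. Letting $a\to0$ proves the lemma. ∎

Removing one group of interfaces at a time would multiply the error at every step. We avoid this by estimating the mismatch of the two media in each gap directly from the data.

**Theorem 6.3.** *For every integer $\ell\ge1$ there is a constant $C_2=C_2(U,\ell)$ with the following property. Let $L\ge C_2\Omega^{-1}\log(M/\tau)$ be an integer. Then any two $\tau$-transmitting, $(\ell,L)$-regular media satisfy*
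$$\|\mathbf y-\mathbf y'\|_1\le(M/\tau)^{C_2}\|R-R'\|_{L^\infty(I)}.$$

*Proof.* In this proof $\Theta=M/\tau$, and constants may depend on $U$ and $\ell$ but not on $L$. Put
$$\varepsilon_0:=\|R-R'\|_\infty,\qquad \varepsilon_1:=\varepsilon_0+e^{-\Omega L/8}\min\{1,\Delta\}.$$

We use the Turán–Nazarov inequality [21]. If a trigonometric polynomial has $n$ terms and $\mathcal E\subset[-\pi,\pi]$ has positive measure, then the sum of the moduli of its coefficients is at most $(C/|\mathcal E|)^{n-1}$ times its supremum on $\mathcal E$. For any $F$, we have $|F|\le\sqrt2\|F\|_{L^2(I_0)}$ on at least half of $I_0$. Since $\Omega\ge1/M$, every Laurent polynomial $F$ in $z$ with $O_\ell(1)$ terms satisfies
$$\max_{|z|=1}|F|\lesssim\|F\|_{L^2(I_0)}. \tag{6.1}$$

Split the union of the two sets of interfaces into clusters, cutting wherever consecutive points differ by more than $2L$. By regularity, each cluster has at most $2\ell$ points. Let $t_0:=0$, and let $t_j$ be the last point of cluster $j$ plus $L$. For $j\ge1$, neither medium has an interface in $(t_j-L,t_j+L]$.

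We claim that there is a constant $C_3$, independent of $j$, such that the condition
$$|\log A_{t_i}-\log A_{t_i}'|\le1+8U\ell\quad\text{on }D_+\text{ for all }i\le j \tag{6.2}$$
implies
$$\Delta_{t_j}\le\Theta^{C_3}\varepsilon_1. \tag{6.3}$$
Steps 1–3 prove this claim. In them, $1\le i\le j$.

*Step 1: the mismatch in a gap is nearly a phase.* On $I$, write
$$G_i:=(T_{t_i}')^{-1}T_{t_i}=\begin{pmatrix}\bar\gamma_i&w_i\\ \bar w_i&\gamma_i\end{pmatrix}.$$
Then $G_0=\mathrm{Id}$, $1\le|\gamma_i|\le1+|w_i|$ and $|\gamma_i|\lesssim1$. Omitting the index $t=t_i$, we have $w_i=A'B-AB'$. Define
$$f_1:=\frac A{A'}\frac{\rho'}{1+\sigma'\rho'}-\frac{A'}A\frac{\rho}{1+\sigma\rho},\qquad f_2:=\frac A{A'}\frac{\sigma}{1+\sigma'\rho'}-\frac{A'}A\frac{\sigma'}{1+\sigma\rho}.$$
The second identity in (2.6), and the conjugate of the first, give respectively
$$w_i=AA'(R-R')+z^tf_1,\qquad w_i=BB'\,\overline{(R'-R)}+z^t\overline{f_2}. \tag{6.4}$$
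Hence $\|f_1-\overline{f_2}\|_2\lesssim\varepsilon_0$.

For both media, $\rho_t=z^L\rho_{t+L}$ and $\sigma_t=z^L\sigma_{t-L}$. Factor $z^L$ out of the numerators of $f_1$ and $f_2$. The remaining expressions are $\lesssim1$ on $D_+$, by (6.2) and Lemma 3.3. They are also $\lesssim\Delta$, by Lemma 6.1. Lemma 6.2 with $\nu=\Omega L$, followed by (6.4), now gives
$$\|w_i\|_{L^2(I_0)}\lesssim\varepsilon_1. \tag{6.5}$$

*Step 2: the phase is nearly one.* Let $T^{(i)}$ be the product of the matrices $H_t$ over cluster $i$, with second column $(b_i,a_i)^\top$. Its entries have at most $4^\ell$ terms and are bounded by $e^{4U\ell}$ on $|z|=1$. The identity $G_{i-1}T^{(i)}=T'^{(i)}G_i$ and (6.5) imply
$$\|\gamma_{i-1}a_i-\gamma_ia_i'\|_{L^2(I_0)}+\|\bar\gamma_{i-1}b_i-\gamma_ib_i'\|_{L^2(I_0)}\lesssim\varepsilon_1. \tag{6.6}$$
Taking moduli in the first term and using (6.5) again, we obtain
$$\big\||a_i|^2-|a_i'|^2\big\|_{L^2(I_0)}\lesssim\varepsilon_1.$$
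By (6.1), the same bound holds uniformly on the unit circle. As $|a_i|,|a_i'|\ge1$ there, it also holds for $\log|a_i|-\log|a_i'|$.

Apply Lemma 2.1 to the cluster alone. The functions $\log a_i$ and $\log a_i'$ are analytic on $|z|\le1$, real at zero, and bounded by $4U\ell$. On the circle, the $L^2$ norm of their difference is therefore at most $\sqrt2$ times that of its real part. It follows that
$$\|a_i-a_i'\|_{L^2(I_0)}\lesssim\varepsilon_1.$$
The first term of (6.6) then gives $\|\gamma_i-\gamma_{i-1}\|_{L^2(I_0)}\lesssim\varepsilon_1$. Summing over at most $M$ clusters yields $\|\gamma_i-1\|_{L^2(I_0)}\lesssim\varepsilon_1$.

*Step 3: the clusters nearly agree.* The second term of (6.6) now gives $\|b_i-b_i'\|_{L^2(I_0)}\lesssim\varepsilon_1$. By (6.1),
$$\max_{|z|=1}\|T^{(i)}-T'^{(i)}\|\lesssim\varepsilon_1. \tag{6.7}$$
If $t$ is the first point of the cluster, then $\tanh y_t$ is the coefficient of $z^t$ in $b_i$ divided by $a_i(0)\ge1$. The same holds for the second medium, so $|y_t-y_t'|\lesssim\varepsilon_1$.

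Multiplying on the left by $H_t^{-1}$ and $(H_t')^{-1}$ respectively removes this point, and preserves (6.7) up to a constant. After at most $2\ell$ such steps we have $|y_t-y_t'|\lesssim\varepsilon_1$ throughout the cluster. Summing over the clusters proves (6.3).

*Step 4: verification of (6.2).* By Lemma 6.1, there is $C_4\ge0$ with $|\log A_t-\log A_t'|\le\Theta^{C_4}\Delta_t$ on $D_+$. Choose $C_2$ so large that
$$e^{-\Omega L/8}\le\tfrac12\Theta^{-C_3-C_4}.$$
If $\varepsilon_0>\frac12\Theta^{-C_3-C_4}$, then $\Delta\le4UM\lesssim\varepsilon_0$, as required. Otherwise $\Theta^{C_3}\varepsilon_1\le\Theta^{-C_4}$, and we argue by induction.

Condition (6.2) holds for $j=0$. If it holds for $j$, then (6.3) gives $|\log A_{t_j}-\log A_{t_j}'|\le1$. By Lemma 2.1, the next cluster changes each logarithm by at most $4U\ell$. Hence (6.2) holds for $j+1$.

At the last cluster, (6.3) gives $\Delta\le\Theta^{C_3}\varepsilon_0+\Delta/2$. Enlarging $C_2$ completes the proof. ∎

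Combining stability with Algorithm 1 gives the recovery of the seismogram.

**Theorem 6.4.** *Assume (2.4) and $\varepsilon\le\tau/2$. Suppose that the data are within $\varepsilon$ of the values $R(\omega_k)$ of an $(\ell,L)$-regular medium, where $\ell$ and $L$ are given and $L\ge C_2\Omega^{-1}\log(72M/\tau)$. Then $\exp\big(C\log^3(MN/(\tau\varepsilon))\big)$ operations produce a medium $\hat{\mathbf u}$ with*
$$\|\hat{\mathbf y}-\mathbf y\|_1+\|\hat{\mathbf s}-\mathbf s\|_\infty\le(MN/\tau)^C\varepsilon.$$
*The constant $C$ depends only on $U$ and $\ell$.*

*Proof.* Let $\mathcal A$ be as in Corollary 5.3, with $\beta_0=1$. Let $\Gamma$ be zero on $(\ell,L)$-regular media and infinite on all others. It is sequential with memory $|\mathcal A|(M+1)^\ell$, since it suffices to remember the latest value of $\mathbf u$ and the last $\ell$ interfaces.

Rounding preserves regularity. As in Corollary 5.3, Theorem 5.2 therefore produces a regular medium $\hat{\mathbf u}$ with $E(\hat{\mathbf u})\le\Theta^{C'}\varepsilon$. If this bound exceeds $\tau/2$, the asserted estimate is trivial for large $C$.

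Otherwise both media are $(\tau/72)$-transmitting, by Lemma 3.2. Let primes refer to $\hat{\mathbf u}$. The function $B_MA_M'-B_M'A_M$ has modulus $\lesssim\varepsilon$ at the nodes, and by (3.3) on all of $I$. Thus $\|R-R'\|_\infty\lesssim\varepsilon$. Theorem 6.3 and Lemma 2.2 finish the proof. ∎

**Example.** Take $n$ beds, each one cell thick with $u_t=1$, in the background $u_t=0$, and let $\Omega=1/n$. On the band, the matrix of each bed is $\mathrm{Id}+O(1/n)$. Hence $\|T_M\|=O(1)$, and the medium is $\tau$-transmitting with $\tau$ independent of $n$.

If the beds are at least a large constant times $n\log n$ cells apart, Theorem 6.4 applies with $\ell=2$ and $M$ of order $n^2\log n$. The broadband seismogram is then recovered, to any fixed inverse polynomial accuracy, from $O(n\log n)$ Helmholtz solutions of inverse polynomial accuracy. Their frequencies are at most $1/(\pi n)$ times the Nyquist frequency of the grid. Here $\|\mathbf y\|_1=2n$, so the medium is far from the weak scattering regime.

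## 7. Conclusions

We have studied sparse inversion of low-frequency data for one-dimensional layered media on an equal-travel-time grid, with bounded velocity contrast and data bounded away from total reflection. The band-limited Marchenko equations confine the internal wavefields of all media that fit the data to a neighborhood of a short computable list. As a result, the global minimum of a local regularizer, including the envelope of Wu and Xu, can be reached in quasi-polynomial time if the tolerance is enlarged by a polynomial factor. For media with boundedly many interfaces per logarithmic window, the broadband seismogram is recovered as well.

The algorithm establishes a complexity bound and is not proposed as a practical solver. We have not determined whether the running time can be made polynomial, or whether the factor in the tolerance can be made constant. The results do not cover the fixed-point iteration of [1], oblique incidence or laterally varying media.
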